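# Redundancy Exposes Spurious Local Minima in Power System State Estimation: A Size-Independent Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least-squares state estimation can return a wrong state that fits the data well. We prove that a little redundancy rules this out on most lines, at noise levels that do not shrink as the network grows. The network may have any topology of bounded degree, but each nonzero entry of its admittance matrix, including the diagonal, carries an independent random perturbation. All power injections and one voltage magnitude are measured, and every other magnitude is measured with an arbitrarily small probability $p>0$. With probability $1-\delta$, every bounded state whose measurements are within root-mean-square distance $\sigma$ of the true ones is accurate to $K\sigma$ on all but an $O(K^{-\gamma}/\delta)$ fraction of the lines, for all $K\ge1$. The constants do not depend on the number of buses $N$. Local minima that are wrong on a fixed fraction of the lines therefore have objective value of order $N$. On planar networks, a local search that moves a bounded number of buses at a time reaches the same order of accuracy from any initial point. An example shows that $o(N)$ redundant measurements are not enough.**

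## I. Introduction

State estimation computes the voltage phasors of a power system from noisy measurements of powers and voltage magnitudes [2]. Operators accept an estimate when it passes a test on the size of its residual [3]. This presumes that a state which explains the data is close to the true one. The measurements are quadratic, so the presumption can fail: the power flow equations alone can have exponentially many solutions [4].

### A. Nonlinear least squares and redundancy

Let $z\in\mathbb C^N$ be the true state and let $b=f(z)+\epsilon$ be the measurements. The standard estimator applies local search to

$$g(x)=\|f(x)-b\|^2. \tag{1}$$

Zhang, Lavaei and Baldick [1] showed that even a two-bus system can have a plausible but wrong local minimum of (1). They also observed that such failures disappear on two test systems once enough randomly chosen measurements are added to the power flow equations. Their explanation was that many diverse measurements are unlikely to "conspire" in favor of the same wrong state. They proved a guarantee near the true state for noise-free data, and left open both a rigorous form of this explanation and the noisy case.

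### B. The issue of network size

Classical observability [5] concerns the Jacobian of $f$ and says nothing about distant states. Uniqueness of the exact solution is also too weak. Among exponentially many wrong candidates, one may fit a few extra measurements to exponentially small error. A useful guarantee must cover all candidates at once, at a noise level independent of $N$.

### C. Main results

We prove such a guarantee in the framework of smoothed analysis [6].

**Theorem 1** (Informal)**.** *Consider a network of bounded degree with randomly perturbed line and shunt admittances. Measure all injections, and the voltage magnitudes at any fixed positive fraction of the buses, chosen at random. With high probability, every bounded state that fits the true measurements to root-mean-square accuracy $\sigma$ has error $O(\sigma)$ on 99% of the lines, with a constant independent of $N$.*

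About $(2+p)N$ measurements thus suffice for $2N-1$ unknowns. No condition is placed on the line angles, the initial point, or the conditioning of the Jacobian. Under the same assumptions, Theorem 1 has three consequences.

1. The residual test and the global least-squares estimate are reliable on most lines at a constant noise level (Corollary 4).
2. For noise-free data, every bounded spurious critical point has a residual that is at least inverse polynomial in $N$ (Theorem 5).
3. On planar networks, and on networks excluding any fixed minor, block local search is accurate on most lines from every initial point (Theorem 6).

Section III shows that the statement has the right form. It fails with $o(N)$ redundant measurements, and it fails without the perturbation. Moreover, spurious local minima in the ordinary sense can persist under its assumptions.

### D. Other approaches to state estimation

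Convex relaxations have recovery guarantees when the angles are small [7], or when all magnitudes and the flows on a spanning tree are measured and angle conditions hold [8]. The closest recent work is the spectral method of Guzel and Zhang [9], analyzed by Guzel, McRae and Zhang [10]. It fixes every magnitude at a measured value and recovers the angles when the noise is small relative to an observability margin. We allow almost all magnitudes to be unmeasured and assume no such margin. Those works supply efficient algorithms for general topologies, which we do not.

### E. Related work on generic measurements

It is a known principle that slightly more generic measurements than unknowns determine a typical signal [11], [12]. Our comparison of covering numbers with small-ball probabilities comes from that literature. Here, however, each measurement involves only a few buses, and a candidate may be wrong by different amounts in different regions. We handle this with a Peierls-type count of connected clusters [13], carried out over all error scales. The use of separators to analyze local search is due to [14], [15], and constant-noise recovery of most labels on planar graphs is studied in [16].

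### Notation

We write $\mathbf i=\sqrt{-1}$, $\bar x$ for the conjugate, $x^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm. The symbols $C$ and $c$ denote positive constants that may change between occurrences and never depend on $N$, $\sigma$, $K$ or $\delta$.

## II. Formulation

### A. Network and measurements

The network is a connected simple graph $(V,E)$ with $N\ge2$ buses and maximum degree at most $\Delta$. Its bus admittance matrix $Y$ is complex symmetric, is supported on the diagonal and on $E$, and is known to the estimator. The complex power injected at bus $i$ is

$$S_i(x)=\sum_j \bar Y_{ij}\,x_i\bar x_j .$$

Fix $R\ge2$. Candidate states range over

$$\mathcal X=\{x\in\mathbb C^N:|x_i|\le R\text{ for all }i\},$$

so low-voltage states are included.

**Assumption 1.** *The entries $Y_{ii}$ for $i\in V$ and $Y_{ij}$ for $ij\in E$ are independent. Each has modulus at most $\Lambda$ and a density on $\mathbb C$ bounded by $\phi$. The true state is any fixed vector with $1/R\le|z_i|\le R/2$.*

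For example, each entry may be uniform on a small disc around an arbitrary nominal value.

**Assumption 2.** *The vector $f(x)$ contains $\operatorname{Re}S_i(x)$ and $\operatorname{Im}S_i(x)$ for every bus. It contains $|x_1|^2$, and it contains each other $|x_i|^2$ independently with probability $p>0$.*

We call the buses with these voltage measurements *metered*. The vector $f$ may also contain any further distinct magnitudes or real and reactive line flows, with coefficients bounded by $\Lambda$. We use unit weights in (1). In Sections IV and V, weights from a fixed positive interval change only the constants.

### B. Measuring the error

The error of $x$ on a line $e=ij$ is

$$d_e(x)=\max\Big\{\big||x_i|^2-|z_i|^2\big|,\ \big||x_j|^2-|z_j|^2\big|,\ |x_i\bar x_j-z_i\bar z_j|\Big\}.$$

It controls both terminal magnitudes, the angle across the line, and the line flows.

Angles between distant buses cannot be controlled at constant noise. On a ring, the state $x_k=z_ke^{2\pi\mathbf ik/N}$ changes each measurement by $O(1/N)$, yet it reverses the relative phase of opposite buses.

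## III. Spurious estimates on a ring

Consider a ring whose length $N$ is a multiple of 8, with nominal admittances and true state

$$Y_{kk}=M,\qquad Y_{k,k+1}=-e^{-\mathbf i\pi/4},\qquad z_k=e^{\mathbf ik\pi/4}.$$

Here $M$ is a large positive number, and we take $R=2$. Both $z$ and $\bar z$ have unit magnitudes and the injection $M-1-\mathbf i$ at every bus, although $d_e(\bar z)=\sqrt2$ on every line. Bus measurements cannot tell the two directions of this loop flow apart. Some genericity in $Y$ is therefore necessary.

A perturbation alone does not remove the second state.

**Proposition 2.** *There are absolute constants $M,\varepsilon>0$ such that the following holds whenever the nonzero entries of $Y$ are within $\varepsilon$ of their nominal values.*

*(a) If $f$ consists of all injections and any $\ell$ other measurements, then some $x\in\mathcal X$ has $\|f(x)-f(z)\|^2\le C(\ell+1)$ and $d_e(x)\ge1$ on at least $N-1$ lines.*

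*(b) If $f$ consists of all injections and all magnitudes, and $b=f(z)$, then $g$ has a local minimum with $d_e\ge1$ on every line.*

*Proof:* Describe states near $\bar z$ by $u=(\xi,\chi)\in\mathbb R^{2N}$, where

$$|x_k|^2=1+(\xi_k-\chi_{k+1})/M,\qquad \arg(x_{k-1}\bar x_k)=\pi/4+\chi_k .$$

The angles close around the ring when $\sum_k\chi_k=0$. Expanding the three terms of $S_k$ gives

$$S_k(x)-S_k(z)=\xi_k+\mathbf i\chi_k+\varrho_k(u).$$

Each $\varrho_k$ depends on boundedly many nearby coordinates, and $\varrho_k(0)=O(\varepsilon)$. On the ball $\|u\|_\infty\le\rho$, its first derivatives are $O(\rho+1/M+\varepsilon)$ and its second derivatives are $O(1)$. Choose $\rho$ and $1/M$ small, and then $\varepsilon\ll\rho$. Every line described by a point of this ball has $d_e\ge1$.

For (a), the map $u\mapsto-(\operatorname{Re}\varrho(u),\operatorname{Im}\varrho(u))$ is a contraction of the ball in the sup norm. Use its fixed point to define $x$ along the path $1,\dots,N$, ignoring the closing line. The injections match at all buses except possibly $1$ and $N$, and each remaining measurement differs by $O(1)$.

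For (b), the objective, as a function of $u$, satisfies $\|\nabla g(0)\|_\infty=O(\varepsilon)$ and

$$\|\nabla^2g(u)-2I\|_{\infty\to\infty}=O(\rho+1/M+\varepsilon).$$

The orthogonal projection $\Pi$ onto $\{\sum_k\chi_k=0\}$ has $\infty\to\infty$ norm at most 2. Hence $u\mapsto u-\frac12\Pi\nabla g(u)$ is a contraction of the ball within this hyperplane, with an interior fixed point. The Hessian there is positive definite, so this point is a local minimum. ∎

Uniform perturbations of radius $\varepsilon$ satisfy Assumption 1 with constants independent of $N$. By (a), $o(N)$ redundant measurements leave a state that is wrong almost everywhere and has vanishing root-mean-square residual. By (b), even $p=1$ does not eliminate wrong local minima. What redundancy can do is force their residuals to be large.

## IV. Global recovery guarantee

**Theorem 3.** *Under Assumptions 1 and 2, there are constants $C,\gamma>0$, depending only on $\Delta,R,\Lambda,\phi,p$, with the following property. Fix $\sigma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $x\in\mathcal X$ with $\|f(x)-f(z)\|\le\sigma\sqrt N$ satisfies*

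$$\#\{e\in E:\ d_e(x)>K\sigma\}\ \le\ \frac C\delta\,K^{-\gamma}N\qquad\text{for all }K\ge1. \tag{2}$$

*One may take*

$$\gamma=\frac{c\,p}{\ln(2/p)\,\ln(2+\Lambda+\phi)},$$

*where $c$ depends only on $\Delta$ and $R$.*

*Proof:* See the Appendix. ∎

The idea is a count of unknowns. A region of $n$ buses on which $x$ is wrong has about $2n$ unknowns and $2n$ injection equations. Each bus in the region whose magnitude is nearly correct removes one unknown. Such buses make up a fixed fraction of a large region, because the region must either contain voltage meters or go around them.

The surplus equations hold only by coincidence. Quantifying this shows that the set of lines with error above $s$ must grow like a power of $1/s$ as $s$ decreases to $\sigma$. That set cannot outgrow the network, so it must be small when $s=K\sigma$.

Taking $K$ constant in (2) gives Theorem 1. Taking $K=(2CN/\delta)^{1/\gamma}$ bounds the error on every line. The linear dependence on $\sigma$ is optimal, as the state $(1+c\sigma)z$ shows. The proof also applies to any deterministic placement in which every bus is within a fixed distance of a metered bus, with constants depending on that distance.

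**Corollary 4.** *Under Assumptions 1 and 2, fix $\sigma,\sigma_1>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every noise vector with $\|\epsilon\|\le\sigma\sqrt N$, every $x\in\mathcal X$ with $g(x)\le\sigma_1^2N$ satisfies (2) with $\sigma+\sigma_1$ in place of $\sigma$. With $\sigma_1=\sigma$, this includes every global minimizer of $g$ over $\mathcal X$.*

*Proof:* We have $\|f(x)-f(z)\|\le\sqrt{g(x)}+\|\epsilon\|$ and $g(z)=\|\epsilon\|^2$. ∎

The noise may be adversarial. For noise-free data, fix $t>0$ and $\theta\in(0,1)$. Theorem 3 shows that, with probability at least $1-\delta$, every $x\in\mathcal X$ with error above $t$ on more than $\theta N$ lines has

$$g(x)>t^2(\delta\theta/C)^{2/\gamma}N .$$

In particular, such a local minimum fails the residual test by a margin proportional to $N$.

## V. Guarantees for local search

### A. Critical points with small residual

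The neighborhood guarantee of [1] is stated in terms of the distance to the unknown state. Theorem 3 gives one in terms of the objective, which can be evaluated.

**Theorem 5.** *Under Assumptions 1 and 2, let $b=f(z)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the only critical points of $g$ in $\mathcal X$ with $g(x)\le(\delta/N)^{C}$ are the states $e^{\mathbf i\vartheta}z$, $\vartheta\in\mathbb R$.*

*Proof:* Take $K$ polynomial in $N/\delta$ so that the right side of (2) is below 1. Adding the angle errors along a spanning tree turns (2) into

$$x\in\mathcal X,\quad\|f(x)-f(z)\|\le\sigma\quad\Longrightarrow\quad\min_\vartheta\|x-e^{\mathbf i\vartheta}z\|\le\kappa\sigma, \tag{3}$$

where $\kappa=CN^{3/2}K\ge1$.

Since $f$ is a homogeneous quadratic, $f(z+h)-f(z)=Hh+f(h)$ for a real-linear map $H$. Also $\|f(h)\|\le C_1\|h\|^2$ for a constant $C_1\ge R$. We use (3) with $\sigma=1/(16C_1\kappa^2)$.

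Suppose that $z^*h$ is real and $\|h\|=2\kappa\sigma$. Then $z+h\in\mathcal X$, and its distance from the rotations of $z$ is $\|h\|$. By (3),

$$\|Hh\|\ge\sigma-C_1\|h\|^2\ge\sigma/2 .$$

Hence $\|Hh\|\ge\|h\|/(4\kappa)$ whenever $z^*h$ is real.

Now let $x\in\mathcal X$ have $g(x)\le\sigma^2$. After a rotation, $x=z+h$ with $z^*h$ real and $\|h\|\le\kappa\sigma$. If $h\ne0$, then $\|Hh\|>2\|f(h)\|$. The derivative of $g$ at $x$ along $h$ is

$$2\langle Hh+f(h),\,Hh+2f(h)\rangle\ge2\big(\|Hh\|-\|f(h)\|\big)\big(\|Hh\|-2\|f(h)\|\big)>0 .$$

So $x$ is not critical. Finally, $\sigma^2\ge(\delta/N)^C$ for a suitable constant $C$. ∎

### B. Block local search from an arbitrary initial point

Infinitesimal moves can be trapped by Proposition 2(b). We therefore allow a move to reset the voltages on a small connected set of buses. Call $x\in\mathcal X$ an *$r$-block minimum* if no change within $\mathcal X$, supported on a connected set of at most $r$ buses, lowers $g$ by more than 1.

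**Theorem 6.** *Under Assumptions 1 and 2, suppose that the network has no $K_q$ minor for some fixed $q$ (planar networks qualify with $q=5$). Fix $1\le r\le N$, $\sigma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every noise vector with $\|\epsilon\|\le\sigma\sqrt N$, every $r$-block minimum satisfies (2) with $C(\sigma+r^{-1/4})$ in place of $\sigma$. From any point of $\mathcal X$, moves that each lower $g$ by more than 1 reach an $r$-block minimum in $O((1+\sigma^2)N)$ steps. The constants may depend on $q$.*

*Proof:* Every $n$-vertex graph with no $K_q$ minor has a set of at most $q^{3/2}\sqrt n$ vertices whose removal leaves components with at most $2n/3$ vertices each [17]. Cut all lines at these vertices, and repeat until every piece has at most $r$ buses. A bus is charged $O(n^{-1/2})$ cut lines each time it lies in a piece of size $n>r$. These sizes decrease geometrically, so $O(N/\sqrt r)$ lines are cut. The number of pieces, and the number of measurements that involve more than one piece, are also $O(N/\sqrt r)$.

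Let $x$ be an $r$-block minimum. For each piece $P$, let $x^P$ equal $z$ on $P$ and $x$ elsewhere, so that $g(x^P)-g(x)\ge-1$.

A measurement $\mu$ that involves only $P$ contributes $\epsilon_\mu^2$ to $g(x^P)$. Any other measurement involves at most $\Delta+1$ pieces, and contributes at most $C+2\epsilon_\mu^2$ to the objective for each of them. Summing over the pieces gives

$$g(x)\le2(\Delta+1)\|\epsilon\|^2+CN/\sqrt r .$$

Corollary 4 now gives the error bound. The number of moves is bounded because $0\le g\le C(1+\sigma^2)N$ on $\mathcal X$. ∎

Once $r\ge\sigma^{-4}$, every $r$-block minimum has the order of accuracy that Corollary 4 gives for the global minimizer. This block size does not depend on $N$.

## VI. Discussion

Our results do not prove that Gauss–Newton converges from a random initial point, as observed in [1]. Proposition 2(b) shows that no argument based on the absence of spurious local minima can establish this under our assumptions. Theorem 6 gives a global guarantee for a larger set of moves, but only on networks with an excluded minor. Efficient recovery on arbitrary networks for small $p$ remains open.

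The assumptions have limits. We use both injections at every bus, including generator buses. We perturb the shunt admittances as well as the series admittances, and the true state is fixed independently of the perturbation. The constants are large, the exponent $\gamma$ is small, and we have not evaluated them numerically. The results describe how recovery scales with network size, and do not give operating margins for a particular grid.

## VII. Conclusions

On networks of bounded degree with perturbed admittances and measured injections, any fixed positive density of randomly placed voltage meters prevents the measurements from conspiring. Every bounded state that fits the data is nearly correct on most lines, uniformly in the size of the network. A vanishing density of redundant measurements is not enough in general.

## Appendix

We prove Theorem 3. We may assume $p\le1/2$, since additional meters only increase $\|f(x)-f(z)\|$. Until the last subsection, $C$ depends on $\Delta$ and $R$, and at most polynomially on $\Lambda$ and $\phi$.

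### A. Clusters and anchors

For $x\in\mathcal X$, put $\tau_i=x_i/z_i$, so that $|\tau_i|\le R^2$. Define

$$a_i=|\tau_i|^2-1,\qquad w_{ij}=\tau_i\bar\tau_j-1,\qquad h_{ij}=\max\{|a_i|,|a_j|,|w_{ij}|\}.$$

Then $d_e\le R^2h_e$, and

$$S_i(x)-S_i(z)=\bar Y_{ii}|z_i|^2a_i+\sum_{j:\,ij\in E}\bar Y_{ij}z_i\bar z_jw_{ij}. \tag{4}$$

The angular distance between $\tau_i$ and $\tau_j$ is at most $\pi|w_{ij}|$, with an arbitrary argument assigned to zero. The identity $(1+a_i)(1+a_j)=|1+w_{ij}|^2$ gives, for either end $i$ of a line,

$$h_{ij}\le C\max\{|a_i|,|w_{ij}|\}. \tag{5}$$

Let $r_i=|S_i(x)-S_i(z)|$ at an unmetered bus. At a metered bus, let $r_i$ be the larger of this quantity and $|a_i|$. Then

$$\sum_ir_i^2\le R^4\|f(x)-f(z)\|^2. \tag{6}$$

For $s>0$, an *$s$-cluster* is a connected component $F$ of the graph formed by the lines with $h_e>s$. We write $B=B(F)$ for its set of buses. A bus of $B$ is an *anchor* if it is metered or satisfies $|a_i|\le s$.

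If a bus of $B$ is not an anchor, then all its lines belong to $F$. A cluster with no anchor would therefore be the whole network, which contains the metered bus 1. So every cluster has an anchor.

**Lemma 7.** *Let $\eta=p/(4\ln(2^{\Delta+2}/p))$. Fix a bus $i$ and $L>0$. With probability at least $1-(5/p)e^{-pL/4}$, for all $x$ and $s$, every $s$-cluster that contains $i$ and has $n>L$ buses has at least $\eta n$ anchors.*

*Proof:* Count the pairs $D\subseteq B$ in which $B$ is connected, $i\in B$, $|B|=n$, $|D|=k$, and every neighbor of $B\setminus D$ lies in $B$. Explore $B$ by breadth-first search from $i$. Record which steps visit $D$ and, at those steps, which neighbors lie in $B$. This record determines the pair, so there are at most $\binom nk2^{\Delta k}$ pairs.

If $D$ is the anchor set of a cluster, then $B\setminus D$ is unmetered. This has probability at most $(1-p)^{n-k}\le2^ke^{-pn}$. With $y=p/2^{\Delta+2}$, the failure probability at size $n$ is at most

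$$e^{-pn}\sum_{k\le\eta n}\binom nk2^{(\Delta+1)k}\le e^{-pn}y^{-\eta n}(1+2^{\Delta+1}y)^n\le e^{-pn/4}.$$

Sum over $n>L$. ∎

This is the only use of random placement. Suppose instead that every bus is within distance $d$ of a metered bus. A shortest path from a bus of the cluster to a meter stays in the cluster until it meets an anchor. The lemma then holds surely with $\eta=(\Delta+1)^{-d}$.

### B. Anchors cannot persist over many scales

Define the *level* of a number $u\ge0$ by

$$\operatorname{lev}_s(u)=\#\{k\in\mathbb Z_{\ge0}:u>2^ks\}.$$

For an $s$-cluster $F$, let $\rho_s(F)=\sum_{j\in B}\operatorname{lev}_s(r_j)$. Let $\Theta_s(F)$ be the total number of anchors of the $2^ks$-clusters contained in $F$, summed over all $k\ge0$.

**Lemma 8.** *There is a constant $A\ge1$, of order $\ln(2+\Lambda+\phi)$ for fixed $\Delta$ and $R$, with the following property. For each bus $i$ and each $s>0$, there is a function $Z_i(s)\ge1$ of $Y$ with $\mathbb E Z_i(s)\le2$ such that, for every $x\in\mathcal X$ and every $s$-cluster $F$ containing $i$,*

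$$\Theta_s(F)\le A\big(|B|+\rho_s(F)\big)+6\log_2Z_i(s). \tag{7}$$

*Proof:* A *configuration* consists of a nonempty connected set of lines $F$, with bus set $B$ of size $n$, and a vector $\tau\in\mathbb C^B$ with $|\tau_j|\le R^2$ and $h_e>s$ on $F$. Define

$$\alpha_j=\operatorname{lev}_s(|a_j|),\qquad\lambda_e=\operatorname{lev}_s(h_e),\qquad\beta_j=\max_{e\in F,\ e\ni j}\lambda_e .$$

We call $(F,\alpha,\lambda)$ the *type* of the configuration. Its *gap* and *height* are

$$\Gamma=\sum_{j\in B}(\beta_j-\alpha_j),\qquad t=\max_{e\in F}\lambda_e .$$

Every term of $\Gamma$ is nonnegative.

*Step 1: Cover each type.* Fix a spanning tree $T$ of $F$, and rotate $\tau$ so that the root has argument zero. Divide the magnitudes into intervals of length $s$, and divide the circle into $\lceil1/s\rceil$ equal arcs. This divides the configurations of a given type into cells.

There are at most $C2^{\alpha_j}$ choices for the magnitude interval at bus $j$. Given the arc of a parent in $T$, there are at most $C2^{\lambda_e}$ choices for the arc of its child across $e$. The number of nonempty cells is therefore at most

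$$C^n\,2^{\sum_j\alpha_j+\sum_{e\in T}\lambda_e}. \tag{8}$$

Within a cell, each $a_j$ and each $w_e$ varies by at most $Cs$. Choose one representative configuration from each nonempty cell, independently of $Y$.

*Step 2: Bound the chance that a representative fits.* Let $D_j$ be the right side of (4) at bus $j$, evaluated at the representative and keeping only the lines of $F$. Put $\psi(u)=(1+|u|^2/s^2)^{-2}$. Since $\int_{\mathbb C}\psi=\pi s^2$, a random variable $X$ with density at most $\phi$ satisfies

$$\mathbb E\,\psi(v\bar X+v')\le\min\{1,\ \pi\phi s^2/|v|^2\}\qquad(v,v'\in\mathbb C). \tag{9}$$

Join a new ground vertex to every $j\in B$ by an edge of weight $\alpha_j$, and give each line $e\in F$ the weight $\lambda_e$. Take a maximum-weight spanning tree of this augmented graph, rooted at the ground. Let $\omega_j$ be the weight of the edge from $j$ to its parent.

When $\omega_j\ge1$, assign an entry of $Y$ to bus $j$ as follows. If the parent is the ground, assign $Y_{jj}$. If the parent edge is a line $e$, assign whichever of $Y_{jj}$ and $Y_e$ has the larger coefficient in $D_j$. By (5), the assigned entry has a coefficient of modulus at least $2^{\omega_j}s/C$.

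The assigned entries are distinct. The entry of $j$ appears only in $D_j$ and possibly in the expression for its parent. We can therefore integrate them one at a time, parents before children, using (9). Bounding $\psi$ by 1 when $\omega_j=0$, we obtain

$$\mathbb E\prod_{j\in B}\psi(D_j)\le C^n\,2^{-2\sum_j\omega_j}. \tag{10}$$

*Step 3: Compare the exponents.* For $k\ge1$, let

$$F_k=\{e:\lambda_e\ge k\},\qquad B_k=\{j:\beta_j\ge k\},\qquad U_k=\{j:\alpha_j\ge k\}.$$

Then $B_k$ is the bus set of $F_k$, and $U_k\subseteq B_k$. Let $q_k$ be the number of components of $F_k$ that miss $U_k$. Each has at least two buses, so $q_k\le|B_k\setminus U_k|/2$.

By Kruskal's algorithm, the maximum-weight tree has exactly $|B_k|-q_k$ edges of weight at least $k$. Also $|T\cap F_k|\le|B_k|-q_k$, because $T$ is acyclic. Hence

$$2(|B_k|-q_k)-|U_k|-|T\cap F_k|\ \ge\ |B_k\setminus U_k|-q_k\ \ge\ \tfrac12|B_k\setminus U_k| .$$

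Summing over $k$ gives

$$2\sum_j\omega_j-\sum_j\alpha_j-\sum_{e\in T}\lambda_e\ \ge\ \Gamma/2 .$$

By (8) and (10), the cells of one type satisfy

$$\sum_{\text{cells}}\mathbb E\prod_{j\in B}\psi(D_j)\le C^n2^{-\Gamma/2}. \tag{11}$$

*Step 4: Sum over types.* At most $2^{\Delta n}$ connected sets $F$ have $n$ buses and contain $i$, as one sees by recording the lines used at each step of a search from $i$.

Fix $F$, the height $t$, and the numbers $\Gamma_j=\beta_j-\alpha_j$. For every incidence $j\in e$, we have $\lambda_e-\alpha_j\in\{0,\dots,\Gamma_j\}$. Since $F$ is connected, these differences and $t$ determine the type. So there are at most $\prod_j(\Gamma_j+1)^\Delta$ such types. Define

$$Z_i(s)=1+\sum_{\text{types with }i\in B}\ \sum_{\text{cells}}A_0^{-n}\,2^{\Gamma/4-t/16}\prod_{j\in B}\psi(D_j).$$

By (11),

$$\mathbb E Z_i(s)\le1+\sum_{n\ge2}\Big(\frac{2^\Delta C}{A_0}\sum_{m\ge0}(m+1)^\Delta2^{-m/4}\Big)^n\ \sum_{t\ge1}2^{-t/16}.$$

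This is at most 2 when $A_0$ is a sufficiently large multiple of $C$.

*Step 5: Apply the bound to a cluster.* An $s$-cluster of $x$ is a configuration, so it lies in one of the cells. Every line that meets $B$ and is not in $F$ has $h_e\le s$. By (4) and Step 1, the representative of the cell satisfies $|D_j|\le r_j+Cs$. Thus

$$-\log_2\psi(D_j)\le4\operatorname{lev}_s(r_j)+\log_2C .$$

The term of this cell is at most $Z_i(s)$, which gives

$$\Gamma/4-t/16\le n\log_2(CA_0)+4\rho_s(F)+\log_2Z_i(s). \tag{12}$$

An unmetered bus $j$ is an anchor at $\beta_j-\alpha_j$ of the scales $2^ks$. A metered bus is an anchor at $\beta_j$ of them, and satisfies $\alpha_j\le\operatorname{lev}_s(r_j)$. Hence $\Theta_s(F)\le\Gamma+\rho_s(F)$. Also $t\le\Theta_s(F)$, since every cluster has an anchor.

The left side of (12) is therefore at least $\frac3{16}\Theta_s(F)-\frac14\rho_s(F)$. This proves (7). ∎

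### C. Proof of Theorem 3

Put $s_j=2^j\sigma$. Fix an integer $J\ge1$ and let $L=J/(4A)$. Call a bus $i$ *good* if the conclusion of Lemma 7 holds for $i$ and $L$, and if

$$Z_i(s_j)\le2^{J/12}\qquad\text{for }0\le j\le J .$$

Goodness does not depend on $x$. By Lemma 7 and Markov's inequality, the number $b_J$ of buses that are not good satisfies

$$\mathbb E\,b_J\le N\Big(2(J+1)2^{-J/12}+\frac5p\,e^{-pJ/(16A)}\Big). \tag{13}$$

Let $x\in\mathcal X$ satisfy $\|f(x)-f(z)\|\le\sigma\sqrt N$. Since $\operatorname{lev}_s(u)\le u^2/s^2$, inequality (6) gives

$$\sum_{i\in V}\operatorname{lev}_{s_j}(r_i)\le R^4N4^{-j}. \tag{14}$$

Let $V_*$ be the set of good buses that meet a line with $h_e>s_{2J}$. We will show that $V_*$ is small.

Let $0\le j\le J$, and let $F$ be an $s_j$-cluster that meets $V_*$. It contains a cluster at each of the scales $s_j,\dots,s_{2J}$, so $\Theta_{s_j}(F)>J$. If (7) is applied at a bus of $V_*$, its last term is at most $J/2$. Absorbing that term gives

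$$J<\Theta_{s_j}(F)\le2A\big(|B|+\rho_{s_j}(F)\big). \tag{15}$$

If $|B|\le L$, then (15) implies $\rho_{s_j}(F)>L\ge|B|$. If $|B|>L$, then $F$ has at least $\eta|B|$ anchors by Lemma 7. In both cases,

$$\eta|B|\le\#\{\text{anchors of }F\}+\rho_{s_j}(F). \tag{16}$$

Let $n_j$ be the total number of buses in the $s_j$-clusters that meet $V_*$, and let $M_j=n_j+\dots+n_J$. For $m\ge j$, each $s_m$-cluster meeting $V_*$ lies inside an $s_j$-cluster meeting $V_*$. Sum (16) over these clusters and over $m=j,\dots,J$, and then use (14) and (15). This yields

$$\eta M_j\le2An_j+(2A+2)R^4N4^{-j}.$$

With $A_1=4AR^4/\eta$, we therefore have $M_j\le A_1(n_j+N4^{-j})$. In particular $M_0\le2A_1N$, and for $j<J$,

$$M_{j+1}=M_j-n_j\le(1-1/A_1)M_j+N4^{-j}.$$

Since $1-1/A_1\ge1/2$, iteration gives

$$|V_*|\le n_J=M_J\le(2A_1+4)(1-1/A_1)^JN. \tag{17}$$

Now let $\gamma$ be a sufficiently small multiple of $\eta/A$, and allow $C$ to depend on all five parameters of the theorem. The right sides of (13) and (17) are both at most $C\,16^{-\gamma J}N$. Hence

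$$\mathbb E\sum_{J\ge1}4^{\gamma J}b_J\le CN .$$

By Markov's inequality, with probability at least $1-\delta$ we have $b_J\le(C/\delta)4^{-\gamma J}N$ for all $J\ge1$. On this event, for every admissible $x$ and every $J\ge1$,

$$\#\{e:h_e>4^J\sigma\}\le\Delta(|V_*|+b_J)\le\frac C\delta\,4^{-\gamma J}N .$$

For $K\ge4R^2$, take $J=\lfloor\log_4(K/R^2)\rfloor$ and use $d_e\le R^2h_e$ to obtain (2). For smaller $K$, inequality (2) follows from $|E|\le\Delta N/2$ after enlarging $C$. ∎
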